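# A short convergence proof for the DP conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diphofu, Kaelo and Tufa proved that their DP conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the strong Wolfe line search with $\sigma<1/4$, for a function with a bounded level set and a Lipschitz gradient. We give a short, self-contained proof, based on the fact that a long search direction is always followed by a short one. It uses neither the Zoutendijk condition nor Lipschitz continuity. For a continuously differentiable function with a bounded level set, it covers $\sigma\le 1/4$, and also every $\sigma<1$ provided that the directions are descent directions. A separate example shows that this proviso cannot be dropped when $\sigma>1/4$ and the parameter $\mu$ of the method is small.

**Mathematics Subject Classification.** 90C06, 90C30, 65K05.

**Keywords.** Conjugate gradient, global convergence, strong Wolfe line search, descent property.

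## 1. Introduction

Conjugate gradient (CG) methods need only gradients and a few stored vectors, which makes them a standard choice for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

when $n$ is large. Throughout, $f$ is continuously differentiable, $g=\nabla f$, $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm. A CG method is specified by the parameter $\beta_k$ in the recurrence

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{2}$$

The strong Wolfe line search, with constants $0<\delta<\sigma<1$, accepts a step length $\alpha_k>0$ if

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{4}$$

We call $d_k$ a descent direction if $g_k^Td_k<0$. Global convergence means that

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{5}$$

Rivaie *et al.* [6] introduced the RMIL parameter, whose denominator is $\|d_{k-1}\|^2$. Its modification RMIL+, due to Z. Dai [3], satisfies

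$$0\le\beta_k\le\frac{\|g_k\|^2}{\|d_{k-1}\|^2}. \tag{6}$$

Yousif [8] analysed RMIL+ under the strong Wolfe line search, with the threshold $1/4$ for $\sigma$. Yousif *et al.* [9] developed that analysis into a general criterion.

Diphofu, Kaelo and Tufa [4] introduced the DP parameter, which also satisfies (6). Their main result [4, Theorem 3.1] is (5) for this method. Its statement does not repeat the restriction $\sigma<1/4$, but its proof uses two lemmas that assume it. The first bounds $\|g_k\|/\|d_k\|$, and the second bounds $g_k^Td_k/\|g_k\|^2$ from both sides. The proof then squares the recurrence (2) and contradicts the condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$, which is quoted from Zoutendijk [10].

The closest general result is that of Y.H. Dai *et al.* [2, Theorem 2.3]. They consider any CG method with descent directions and strong Wolfe steps, applied to a function that is bounded below and has a Lipschitz gradient. They show that either (5) holds or the series above converges. Their proof also passes through the squared recurrence and the Zoutendijk condition.

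Our proof replaces these steps with one use of the triangle inequality. If $G$ bounds the gradient norms, then (6) forces one of any two consecutive directions to have length at most $2G$. Along these directions, the line search conditions give $g_k\to0$ directly. There is no series and no expansion of $\|d_k\|^2$, and no convergence result is quoted.

The other ingredients are known, and we prove them where they are used. Inequality (8) below appears in the argument of [2]. Proving descent by induction from (4) goes back to Al-Baali [1], and Lemma 3.1 condenses the two-lemma version of this argument in [4, 8]. The vanishing of the slopes $g_k^Td_k/\|d_k\|$ is a classical line search argument going back to Wolfe [7]. For a different CG method that converges without a Lipschitz gradient, see Li *et al.* [5].

Section 2 recalls the method, and Section 3 contains the whole convergence proof. Section 4, which that proof does not use, shows that the hypothesis on $\sigma$ or on descent cannot be omitted. Section 5 concludes.

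## 2. The method

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For a constant $\mu>0$, the parameter of [4] is

$$\beta_k=\max\left\{0,\ \frac{\min\{g_k^T(y_{k-1}-s_{k-1}),\ \|g_k\|^2\}}{\|d_{k-1}\|^2}-\mu\frac{|g_k^Ty_{k-1}|}{\|d_{k-1}\|\,\|y_{k-1}\|}\right\}. \tag{7}$$

The minimum is at most $\|g_k\|^2$ and the subtracted term is nonnegative, so (6) holds. Section 3 uses no other property of (7).

**Algorithm 1** (the DP method [4]). Fix $x_0\in\mathbb R^n$, $\mu>0$ and $0<\delta<\sigma<1$. For $k=0,1,\dots$:

1. Stop if $g_k=0$.
2. Form $d_k$ from (2) and (7).
3. Move to $x_{k+1}=x_k+\alpha_kd_k$, with any $\alpha_k>0$ for which (3) and (4) hold.

As usual, the analysis concerns infinite runs, so $g_k\ne0$ for all $k$. With the practical stopping test $\|g_k\|\le\epsilon$, (5) gives termination for every $\epsilon>0$.

## 3. Global convergence

Besides continuous differentiability, we need one assumption.

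**Assumption 3.1.** *The set $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded.*

Put $p_k=-g_k^Td_k$. Taking the inner product of the formula for $d_k$ with $g_k$, and using (4) and $\beta_k\ge0$, we get

$$\|g_k\|^2=p_k+\beta_kg_k^Td_{k-1}\le p_k+\sigma\beta_k|p_{k-1}|,\qquad k\ge1. \tag{8}$$

**Lemma 3.1.** *If $\sigma\le1/4$, then Algorithm 1 gives $p_k\ge\frac12\|g_k\|^2>0$ for all $k$.*

*Proof.* We have $p_0=\|g_0\|^2$. If the claim holds for $k-1$, then the Cauchy–Schwarz inequality gives

$$p_{k-1}^2\le\|g_{k-1}\|^2\|d_{k-1}\|^2\le2p_{k-1}\|d_{k-1}\|^2.$$

So $0<p_{k-1}\le2\|d_{k-1}\|^2$. By (6), the last term of (8) is then at most $2\sigma\|g_k\|^2\le\frac12\|g_k\|^2$, which is the claim for $k$. □

**Theorem 3.1.** *Let $f$ be continuously differentiable and satisfy Assumption 3.1, and consider an infinite run of Algorithm 1. Suppose that $\sigma\le1/4$ or, more generally, that every $d_k$ is a descent direction. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

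*Proof.* By Lemma 3.1, in either case $u_k=p_k/\|d_k\|$ is positive. By (3), the values $f(x_k)$ decrease, so the iterates stay in the compact set $\Omega$ and $f(x_k)$ converges. On $\Omega$, the gradient is uniformly continuous and its norm is at most some $G>0$.

Condition (3), and the consequence $(1-\sigma)p_k\le y_k^Td_k$ of (4), give

$$\delta u_k\|s_k\|\le f(x_k)-f(x_{k+1})\to0,\qquad (1-\sigma)u_k\le\|y_k\|.$$

Hence $u_k\to0$. Indeed, along a subsequence with $u_k$ bounded away from zero, the first inequality would give $s_k\to0$. Then $y_k\to0$ by uniform continuity, contradicting the second.

Next, if $\|d_{k-1}\|\ge G$, then (2) and (6) give

$$\|d_k\|\le\|g_k\|+\frac{\|g_k\|^2}{\|d_{k-1}\|}\le2G.$$

Thus $\|d_k\|\le2G$ for infinitely many $k\ge1$. For these $k$ we also have $\beta_k\|d_{k-1}\|=\|d_k+g_k\|\le3G$, and (8) yields

$$\|g_k\|^2\le u_k\|d_k\|+\sigma u_{k-1}\,\beta_k\|d_{k-1}\|\le2Gu_k+3Gu_{k-1}\to0.\qquad\square$$

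The case $\sigma<1/4$ is the theorem proved in [4], for every $\mu>0$ and without its Lipschitz assumption. Since only (6) was used, the proof applies equally to RMIL+ and to any other parameter with that bound.

## 4. A counterexample for $\sigma>1/4$

The algorithm printed in [4] allows every $\sigma<1$, and (3) and (4) can hold along an ascent direction. One might therefore read [4, Theorem 3.1] as asserting (5) for all $\sigma<1$ with no descent hypothesis. We show that this reading is false, and that $1/4$ is the largest threshold valid for all $\mu>0$. This does not affect the range $\sigma<1/4$ analysed in [4], or the experiments there, which use $\sigma=0.1$.

**Proposition 4.1.** *Let $1/4<\sigma<1$, $0<\delta<\sigma$ and $0<\mu<2\sqrt\sigma-1$. There is a smooth $f:\mathbb R^2\to\mathbb R$, with bounded level sets and a Lipschitz gradient, on which Algorithm 1 has a periodic run that includes ascent directions and violates (5).*

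*Proof.* We take $\alpha_k=1/2$ throughout. We prescribe the gradients first, then the iterates, and finally the function.

*Gradients.* Put $\lambda_0=1$ and, as long as $\lambda_{k-1}\ge\sigma$, put

$$\lambda_k=1+\mu-\sigma/\lambda_{k-1}.$$

Then $\lambda_k\ge\mu$, and $\lambda_{k-1}-\lambda_k\ge2\sqrt\sigma-1-\mu>0$ by the arithmetic–geometric mean inequality. So the sequence decreases and stops at some $m\ge1$ with $0<\lambda_m<\sigma$. Let $e_1,e_2$ be the standard basis, let $N=m+2$, and let $M>2$ be large. Prescribe

$$g_k=(-\sigma)^ke_1\quad(0\le k\le m),\qquad g_{m+1}=-\sigma g_m+Me_2,\qquad g_N=e_2.$$

We claim that $d_k=-\lambda_kg_k$ for $0\le k\le m$. This is clear for $k=0$. Suppose it holds for $k-1$, where $1\le k\le m+1$. Since $g_k^Tg_{k-1}=-\sigma\|g_{k-1}\|^2$, condition (4) holds with equality at step $k-1$, and

$$g_k^T(y_{k-1}-s_{k-1})=\|g_k\|^2+\sigma\left(1-\tfrac12\lambda_{k-1}\right)\|g_{k-1}\|^2\ge\|g_k\|^2.$$

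The minimum in (7) is therefore $\|g_k\|^2$. If $k\le m$, all the vectors in (7) are collinear and $g_k=\rho d_{k-1}$, where $\rho=\sigma/\lambda_{k-1}\ge\sigma\ge2\sqrt\sigma-1>\mu$. Hence $\beta_k=\rho^2-\mu\rho$ and $d_k=(-1+\rho-\mu)g_k=-\lambda_kg_k$, proving the claim.

For $k=m+1$, the same value of the minimum gives $\beta_{m+1}=M^2/\|d_m\|^2+O(M)$ as $M\to\infty$. Since $g_{m+1}^Td_m=(\sigma/\lambda_m)\|d_m\|^2$, we obtain

$$g_{m+1}^Td_{m+1}=\left(\frac{\sigma}{\lambda_m}-1\right)M^2+O(M),\qquad g_N^Td_{m+1}=-M. \tag{9}$$

For large $M$, then, $d_{m+1}$ is an ascent direction and (4) holds at step $m+1$. Moreover,

$$g_N^T(y_{m+1}-s_{m+1})=1-M/2<0,$$

so $\beta_N=0$ and $d_N=-e_2$.

Let $R$ be the rotation taking $e_1$ to $e_2$. We have shown that $g_N=Rg_0$ and $d_N=Rd_0$. Extend the gradients by $g_{k+N}=Rg_k$. Since (7) is invariant under rotations, $d_{k+N}=Rd_k$ for all $k$, and (4) holds at every step.

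*Iterates.* Define $x_0$ by $(R-I)x_0=\frac12\sum_{k<N}d_k$. Then $x_{k+N}=Rx_k$, so the iterates and the gradients repeat after $4N$ steps.

The steps $s_0,\dots,s_m$ are collinear, alternate in sign, and strictly decrease in length from $1/2$. Hence $x_0,\dots,x_{N-1}$ are distinct and lie within $1/2$ of $x_0$. The second coordinate of $Rx_0-x_0$ is $-M/2$, so the four points $R^jx_0$ form a square of side greater than $1$. It follows that $x_0,\dots,x_{4N-1}$ are distinct.

*The function.* Put $v_k=\frac\delta2\sum_{j<k}g_j^Td_j$ for $0\le k<N$, and $v_{k+N}=v_k$. The inequality

$$v_{k+1}\le v_k+\tfrac\delta2\,g_k^Td_k \tag{10}$$

is an equality for $k\le N-2$. For $k=N-1$ it reads $\sum_{j<N}g_j^Td_j\ge0$. This holds for large $M$ by (9), because the terms with $j\le m$ do not depend on $M$. By periodicity, (10) holds for all $k$.

Choose smooth functions $\chi_0,\dots,\chi_{4N-1}$ with disjoint compact supports and $\chi_k=1$ near $x_k$, and set

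$$f(x)=\|x\|^2+\sum_{k=0}^{4N-1}\chi_k(x)\left(v_k+g_k^T(x-x_k)-\|x\|^2\right).$$

This function is smooth and equals $\|x\|^2$ outside a compact set, so it has bounded level sets and a Lipschitz gradient. Also $f(x_k)=v_k$ and $\nabla f(x_k)=g_k$, so (10) is (3). The sequence is thus a run of Algorithm 1, and $\|g_k\|\ge\sigma^m$ for all $k$. □

## 5. Conclusion and future work

For a continuously differentiable function with a bounded level set, the DP method with descent directions satisfies (5) for two reasons. The line search drives the slopes $u_k$ to zero, and the bound (6) rules out two consecutive long directions. The restriction $\sigma\le1/4$ serves only to guarantee descent, and it cannot be relaxed uniformly in $\mu$. We have not determined the exact threshold for each fixed $\mu$, or whether the whole sequence $\|g_k\|$ tends to zero under the hypotheses of Theorem 3.1.
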